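# A Short Proof of the Structure Theorems for Faces of the Copositive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kostyukova and Tchemisova used minimal zeros to describe the subspace generated by a face of the copositive cone and the minimal exposed face containing it, and to decide whether the face is exposed. We give short proofs of these three theorems for every face. The main step is an induction on supports based on a difference of two squares. Apart from elementary facts, only Minkowski's theorem on extreme points and the duality between the copositive and completely positive cones are quoted. The original description of the minimal exposed face involves an auxiliary family of index sets. We dispense with this family and show that it need not exist.

## 1. Introduction

This paper concerns the faces of the cone $\mathcal{COP}^p$ of copositive matrices. Its purpose is to derive their known descriptions by a short and elementary argument. Such descriptions matter in copositive programming, where facial reduction and duality theory require explicit equations for a face.

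In [1], Kostyukova and Tchemisova prove three theorems about a face $\mathcal K$ of $\mathcal{COP}^p$. In terms of the minimal zeros of $\mathcal K$, they give

1. the subspace generated by $\mathcal K$,
2. the minimal exposed face containing $\mathcal K$,
3. a polyhedral criterion for $\mathcal K$ to be exposed.

Their proofs rest on the earlier paper [2]. That paper supplies a representation of faces, a copositivity test involving the distance to the convex hull of the zeros, and the existence of a minimally active element of a face.

Minimal zeros of a single matrix were introduced by Hildebrand [3]. Before [1], Dickinson and Hildebrand [4] had characterized the feasible directions at a copositive matrix and deduced descriptions of its minimal face and its minimal exposed face. Since every face is the minimal face of one of its elements, [4] gives another route to items 1 and 2. The set of all zeros was later described through the maximal cliques of a graph in [5].

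Here we prove all three theorems of [1], together with the representation of faces on which they depend, without using any result of [1–5]. The main difficulty is to show that $\lambda A+B$ is copositive for large $\lambda$ when $B$ satisfies linear conditions at the minimal zeros of $A$. We subtract a multiple of a minimal zero from the test vector until one more coordinate vanishes. This does not increase the quadratic form, so induction applies, and no analysis near the zero set is needed. The same induction also gives the feasible direction theorem of [4].

The subtraction step is an old idea. It is closely related to Gaddum's recursive copositivity test [6] and Dickinson's certificate [7], and it is applied to zeros in the proof of Theorem 2 in [2]. The role of the inequalities $D\tau\ge0$ at minimal zeros is taken from [1,2]. The contribution here is the shorter proof obtained by applying the step directly to $\lambda A+B$.

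Section 2 fixes the notation and collects preliminary facts. The three theorems are proved in Section 3. Section 4 relates them to the formulations in [1] and [4], Section 5 gives two examples, and Section 6 compares the proofs.

## 2. Notation and Preliminary Results

### 2.1. The Copositive Cone and Its Faces

Let $[p]:=\{1,\dots,p\}$, let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices. Vector inequalities are componentwise. For $x\ge0$, put $\operatorname{supp}(x):=\{k:x_k>0\}$. Set

$$T:=\Big\{t\ge0:\sum_k t_k=1\Big\},\qquad \mathcal{COP}^p:=\{D\in\mathcal S^p:x^\top Dx\ge0\ \ \forall x\ge0\}.$$

A *face* of $\mathcal{COP}^p$ is a nonempty convex subcone $\mathcal K$ such that $D,D'\in\mathcal{COP}^p$ and $D+D'\in\mathcal K$ imply $D,D'\in\mathcal K$. It is *exposed* if it is the zero set in $\mathcal{COP}^p$ of a linear functional that is nonnegative on $\mathcal{COP}^p$. For $X\subset T$, write

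$$\mathcal F(X):=\{D\in\mathcal{COP}^p:t^\top Dt=0\ \ \forall t\in X\}.$$

We quote two textbook facts.

**(F1)** If $X\subset\mathbb R^p$ is compact, then the extreme points of $\operatorname{conv}X$ lie in $X$, and each point of $X$ is a convex combination of finitely many of them (Minkowski's theorem; see [8], Sections 17 and 18).

**(F2)** The linear functionals nonnegative on $\mathcal{COP}^p$ are the finite sums of functionals $D\mapsto x^\top Dx$ with $x\ge0$ [9]. Hence the exposed faces are exactly the sets $\mathcal F(X)$ with $X\subset T$ finite.

We also need two elementary inequalities. The first is well known:

$$D\in\mathcal{COP}^p,\quad t\ge0,\quad t^\top Dt=0\quad\Longrightarrow\quad Dt\ge0. \tag{1}$$

To see this, divide $(t+\varepsilon e_k)^\top D(t+\varepsilon e_k)\ge0$ by $\varepsilon$ and let $\varepsilon\downarrow0$.

For the second, let $C\in\mathcal S^p$, $Cu\ge0$ and $\alpha\ge0$. If $x$ and $y:=x-\alpha u$ are both nonnegative, then

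$$x^\top Cx-y^\top Cy=\alpha\,(x+y)^\top Cu\ \ge\ 0. \tag{2}$$

### 2.2. Zeros and Minimal Zeros of a Face

Fix an arbitrary face $\mathcal K$. As in [1], its set of *zeros* is the compact set

$$T_0:=\{t\in T:t^\top Dt=0\ \ \forall D\in\mathcal K\},$$

and its *minimal zeros* $\tau(j)$, $j\in J$, are the extreme points of $\operatorname{conv}T_0$. The case $J=\varnothing$ is allowed. Put

$$M(j):=\{k\in[p]:e_k^\top D\tau(j)=0\ \ \forall D\in\mathcal K\},\qquad j\in J.$$

The next two lemmas are known [2,3]. We include their proofs.

**Lemma 1.** *There is $A\in\mathcal K$ such that*

$$T_0=\{t\in T:t^\top At=0\},\qquad M(j)=\{k:e_k^\top A\tau(j)=0\}\quad\forall j\in J.$$

**Proof.** Let $A$ be the sum of finitely many elements of $\mathcal K$ that span $\operatorname{span}(\mathcal K)$. If a linear functional is nonnegative on $\mathcal K$ and vanishes at $A$, then it vanishes at each summand, and hence on $\mathcal K$. Apply this to $D\mapsto t^\top Dt$ and, using (1), to $D\mapsto e_k^\top D\tau(j)$. $\square$

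We keep this matrix $A$ until the end of Section 3.

**Lemma 2.** *If $u\in T_0$ and $\operatorname{supp}(u)\subset\operatorname{supp}(\tau(j))$, then $u=\tau(j)$. In particular, $J$ is finite.*

**Proof.** For small $\alpha\in(0,1)$, the vector $y:=\tau(j)-\alpha u$ is nonnegative. By (1) and (2), $0\le y^\top Ay\le\tau(j)^\top A\tau(j)=0$. So $\tau(j)$ is a proper convex combination of the zeros $u$ and $y/(1-\alpha)$, and extremality gives $u=\tau(j)$. Thus distinct minimal zeros have distinct supports. $\square$

## 3. On the Structure of the Faces of $\mathcal{COP}^p$

### 3.1. The Subspace Generated by a Face

The following lemma is the main step.

**Lemma 3.** *Let $B\in\mathcal S^p$ satisfy $e_k^\top B\tau(j)\ge0$ for all $j\in J$ and $k\in M(j)$. Then $C_\lambda:=\lambda A+B$ is copositive for all sufficiently large $\lambda$.*

**Proof.** For $I\subset[p]$, let $R_I:=\{x\ge0:\operatorname{supp}(x)\subset I\}$. We show by induction on $|I|$ that the form $x^\top C_\lambda x$ is nonnegative on $R_I$ for all large $\lambda$. This is trivial for $I=\varnothing$.

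*Case 1: $R_I$ contains no element of $T_0$.* On the compact set $T\cap R_I$, the form $t^\top At$ has a positive minimum and $t^\top Bt$ is bounded. The claim follows by homogeneity.

*Case 2: $R_I$ contains an element of $T_0$.* By (F1), it then contains a minimal zero $u=\tau(j)$. For $k\in M(j)$ we have $(Au)_k=0$ and $(Bu)_k\ge0$, while $(Au)_k>0$ for all other $k$. Hence $C_\lambda u\ge0$ for all large $\lambda$. Take $\lambda$ also so large that the form is nonnegative on $R_{I'}$ for each of the finitely many $I'\subsetneq I$.

Given $x\in R_I$, put $\alpha:=\min\{x_k/u_k:k\in\operatorname{supp}(u)\}$. Then $y:=x-\alpha u$ is nonnegative and $\operatorname{supp}(y)\subsetneq I$. By (2),

$$x^\top C_\lambda x\ \ge\ y^\top C_\lambda y\ \ge\ 0.\qquad\square$$

Define the subspace

$$\mathcal H:=\{D\in\mathcal S^p:e_k^\top D\tau(j)=0\ \ \forall k\in M(j),\ j\in J\}.$$

**Theorem 1** (Theorem 1 and formula (12) in [1]). *For every face $\mathcal K$ of $\mathcal{COP}^p$,*

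$$\mathcal K=\mathcal{COP}^p\cap\mathcal H\qquad\text{and}\qquad\operatorname{span}(\mathcal K)=\mathcal H.$$

**Proof.** By definition, $\mathcal K\subset\mathcal H$. Let $D\in\mathcal H$. By Lemma 3, both matrices $\lambda A\pm D$ are copositive for some $\lambda>0$. Their sum lies in the face $\mathcal K$, so both lie in $\mathcal K$. Hence $D\in\operatorname{span}(\mathcal K)$. If $D$ is also copositive, then $D+(\lambda A-D)\in\mathcal K$ gives $D\in\mathcal K$. $\square$

### 3.2. The Minimal Exposed Face Containing a Face

For $i,j\in J$, write $i\sim j$ if $\operatorname{supp}(\tau(i))\subset M(j)$. For $i\ne j$, this is adjacency in the graph of [5]. Since $A\tau(j)\ge0$, Lemma 1 gives

$$\tau(i)^\top A\tau(j)\ge0,\quad\text{with equality if and only if } i\sim j. \tag{3}$$

In particular, the relation is reflexive and symmetric. Put

$$M_*(j):=\bigcup_{i\sim j}\operatorname{supp}(\tau(i)), \tag{4}$$

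$$\mathcal H_*:=\{D\in\mathcal S^p:e_k^\top D\tau(j)=0\ \ \forall k\in M_*(j),\ j\in J\}.$$

Then $M_*(j)\subset M(j)$, and so $\mathcal H\subset\mathcal H_*$. Section 4.1 checks that (4) agrees with the definition in [1] whenever the latter applies.

**Theorem 2** (Theorem 2 in [1]). *For every face $\mathcal K$ of $\mathcal{COP}^p$, the minimal exposed face containing $\mathcal K$ is*

$$\mathcal K_*:=\mathcal{COP}^p\cap\mathcal H_*.$$

*Moreover, $\mathcal K_*=\mathcal F(T_0)$.*

**Proof.** Let $X_0:=\{(\tau(i)+\tau(j))/2:i\sim j\}$. This set is finite and contains every $\tau(j)$. We claim that

$$\mathcal F(T_0)\subset\mathcal F(X_0)\subset\mathcal K_*\subset\mathcal F(T_0).$$

The first inclusion holds because $X_0\subset T_0$ by (3).

For the second, let $D\in\mathcal F(X_0)$ and $i\sim j$. The form of $D$ vanishes at $\tau(i)$, at $\tau(j)$ and at their midpoint, so $\tau(i)^\top D\tau(j)=0$. The vector $D\tau(j)$ is nonnegative by (1), so it vanishes on $\operatorname{supp}(\tau(i))$. Thus $D\in\mathcal K_*$.

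For the third, let $D\in\mathcal K_*$ and $t\in T_0$. We expand $t$ as in the proof of Proposition 3 in [5]. By (F1), $t=\sum_j\alpha_j\tau(j)$ with $\alpha_j\ge0$. Since $t^\top At=0$, relation (3) shows that $i\sim j$ whenever $\alpha_i\alpha_j>0$. For such pairs, $\tau(i)^\top D\tau(j)=0$ by (4). Hence $t^\top Dt=0$, and the claim is proved.

By (F2), $\mathcal K_*=\mathcal F(X_0)$ is an exposed face. It contains $\mathcal K$ because it equals $\mathcal F(T_0)$. Any exposed face has the form $\mathcal F(X)$. If it contains $\mathcal K$, then $X\subset T_0$, and so it contains $\mathcal F(T_0)=\mathcal K_*$. $\square$

### 3.3. A Criterion for a Face to Be Exposed

Consider the polyhedral cones

$$\mathcal P:=\{D\in\mathcal S^p:D\tau(j)\ge0\ \ \forall j\in J\},\qquad W:=\mathcal H\cap\mathcal P,\qquad W_*:=\mathcal H_*\cap\mathcal P.$$

The last two are the cones (47) of [1]. Clearly $W\subset W_*$.

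**Theorem 3** (Theorem 3 in [1]). *A face $\mathcal K$ of $\mathcal{COP}^p$ is exposed if and only if $W=W_*$.*

**Proof.** By Theorem 2, $\mathcal K$ is exposed exactly when $\mathcal K=\mathcal K_*$. Also, $\mathcal K_*=\mathcal F(T_0)\subset\mathcal P$ by (1), so $\mathcal K_*\subset W_*$.

If $W=W_*$, then $\mathcal K_*\subset\mathcal{COP}^p\cap\mathcal H=\mathcal K$, and $\mathcal K$ is exposed.

Conversely, let $\mathcal K=\mathcal K_*$ and $D\in W_*$. By Lemma 3, for large $\lambda$ we have

$$\lambda A+D\in\mathcal{COP}^p\cap\mathcal H_*=\mathcal K\subset\mathcal H.$$

Since $A\in\mathcal H$, it follows that $D\in\mathcal H\cap\mathcal P=W$. $\square$

**Corollary 1** (Corollary 2 in [1]). *Every face $\mathcal K$ is an exposed face of the corresponding cone $\mathcal K_*$.*

**Proof.** Each term of $\sum_{j\in J}\sum_{k\in M(j)}e_k^\top D\tau(j)$ is nonnegative for $D\in\mathcal K_*\subset\mathcal P$. So the zero set of this functional in $\mathcal K_*$ is $\mathcal K_*\cap\mathcal H=\mathcal K$. $\square$

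## 4. Relation to the Earlier Formulations

### 4.1. The Index Sets of Kostyukova and Tchemisova

In [1], the sets $M_*(j)$ are defined through a family of subsets $J(s)\subset J$, $s\in S$. In our notation, the family must satisfy the following conditions:

- **(a)** the sets $J(s)$ cover $J$;
- **(b)** $i\sim j$ for all $i,j\in J(s)$ and $s\in S$;
- **(c)** for $s\ne\bar s$, the sets $J(s)\setminus J(\bar s)$ and $J(\bar s)\setminus J(s)$ are nonempty, and $i\not\sim j$ for every $i$ in the first and every $j$ in the second.

Formulas (36) and (37) of [1] define $M_*(j)$ as the union of $\operatorname{supp}(\tau(i))$ over all $i$ that lie in a common set $J(s)$ with $j$. By the next proposition, this is the set (4). Theorems 2 and 3 therefore contain the original statements.

**Proposition 1.** *If a family satisfies (a)–(c), then $i\sim j$ if and only if some $J(s)$ contains both $i$ and $j$.*

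**Proof.** The "if" part is (b). Let $i\sim j$, and use (a) to choose $J(s)\ni i$ and $J(\bar s)\ni j$. If neither set contained both indices, then (c) would give $i\not\sim j$. $\square$

A family satisfying (a)–(c) need not exist (Example 1). The maximal cliques used in [5] always exist, and they also yield the sets (4).

### 4.2. The Feasible Directions of Dickinson and Hildebrand

The induction of Lemma 3 also proves the more general theorem underlying [4]. It is not used elsewhere in this paper.

**Proposition 2** ([4]). *Let $A\in\mathcal{COP}^p$ and $B\in\mathcal S^p$. Then $\lambda A+B$ is copositive for some $\lambda>0$ if and only if every $t\in T$ with $t^\top At=0$ satisfies both of the following conditions:*

1. *$t^\top Bt\ge0$;*
2. *if $t^\top Bt=0$, then $(Bt)_k\ge0$ whenever $(At)_k=0$.*

**Proof.** Condition 1 is clearly necessary. Condition 2 is necessary by (1), applied to $\lambda A+B$.

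For sufficiency, repeat the induction of Lemma 3, distinguishing whether $T\cap R_I$ contains a vector $u$ with $u^\top Au=u^\top Bu=0$. If it does, then $C_\lambda u\ge0$ for large $\lambda$ by (1) and condition 2, and the argument of Case 2 applies.

If it does not, consider the compact sets $\{t\in T\cap R_I:t^\top C_\lambda t\le0\}$, which decrease as $\lambda$ grows. A point common to all of them would satisfy $t^\top At=0$ and $t^\top Bt\le0$. Condition 1 would then give $t^\top Bt=0$, which is excluded. Hence these sets are empty for all large $\lambda$. $\square$

## 5. Examples

The first example is a face covered by Theorems 2 and 3 for which the construction of $M_*(j)$ in [1] is unavailable.

**Example 1.** Let $p=4$ and $\mathcal K=\mathcal F(X)$, where $X$ consists of $e_1,\dots,e_4$ and the midpoints $(e_k+e_{k+1})/2$, $k=1,2,3$. By (1),

$$\mathcal K=\left\{\begin{pmatrix}0&0&a&b\\0&0&0&c\\a&0&0&0\\b&c&0&0\end{pmatrix}:a,b,c\ge0\right\}.$$

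Here $\operatorname{conv}T_0=T$, so $\tau(j)=e_j$. Moreover, $i\sim j$ exactly when $|i-j|\le1$. By Proposition 1, a family satisfying (a)–(c) would have both $\{1,2\}$ and $\{3,4\}$ as members. Since $2\sim3$, this contradicts (c). Formula (4) still applies and gives $M_*(j)=M(j)$, in agreement with $\mathcal K$ being exposed.

The second example is a known non-exposed face [10].

**Example 2.** Let $p=2$ and $\mathcal K=\{a\,e_1e_1^\top:a\ge0\}$. The only zero is $\tau(1)=e_2$, with $M(1)=\{1,2\}$ and $M_*(1)=\{2\}$. Thus

$$W=\{D:d_{12}=d_{22}=0\}\ne\{D:d_{12}\ge0,\ d_{22}=0\}=W_*,$$

so $\mathcal K$ is not exposed. Its minimal exposed face is $\{D:d_{11}\ge0,\ d_{12}\ge0,\ d_{22}=0\}$.

## 6. Summary and Conclusions

We have proved the three theorems of [1] for every face of $\mathcal{COP}^p$. The argument is simpler than the original in four respects.

**A.** Lemma 3 replaces the distance estimate and the variational argument in Proposition 1 and Theorem 1 of [2].

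**B.** A sum of spanning matrices (Lemma 1) replaces the iterative argument for a minimally active element in Theorem 2 of [2].

**C.** The representation $\mathcal K=\mathcal{COP}^p\cap\mathcal H$, which is an input in [1], is obtained together with the formula for the span.

**D.** Midpoints of pairs of minimal zeros replace the decomposition of $T_0$ and the change of generators in Propositions 3 and 4 and Lemma 6 of [1].

As for the route through feasible directions, Section 3 does not need the main theorem of [4], and Proposition 2 recovers that theorem in a few additional lines. We make no line-by-line comparison with the proof in [4]. For reference, the special case $B=-ww^\top$ is proved in Lemma 4.3 of [3] using Karush–Kuhn–Tucker multipliers along a convergent sequence of minimizers. The induction given here handles every $B$ without either device.
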